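# Convex Mixed-Integer Nonlinear Programming without Partial Differentiability: Nearly Single-Exponential Bounds on the Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract** We study convex mixed-integer nonlinear programs whose $p$ integer variables range over the integer points of a convex subset of $[-D,D]^p$. We count the subproblems with fixed integer variables that must be solved. Each is solved exactly and returns arbitrary subgradients; other computation is not counted. Under partial differentiability and Slater's condition, $O(2^pp\log D)$ subproblems are known to suffice. We prove that without differentiability $\Omega(3^p\log D)$ are necessary in the worst case. We then give an algorithm that finds an exact optimal solution after $(\log\log p)^{O(p)}\log^2D$ subproblems, with no differentiability and no constraint qualification. A variant needs $(\log p)^{O(p)}\log D$. Both only compare optimal values, so they also minimize convex functions that can be evaluated only at integer points. The best earlier bound known to us for that problem is $2^{O(p^2\log p)}\log D$.

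**Keywords** MINLP · Outer approximation · Subgradient · Oracle complexity · Geometry of numbers

**Mathematics Subject Classification** 90C11 · 90C25 · 90C56 · 90C60

## 1 Introduction

A convex mixed-integer nonlinear program (MINLP) is often solved by fixing the integer variables, solving the remaining convex subproblem, and using the result to choose the next assignment. The outer approximation (OA) method [1,2] does this by linearizing the functions at each subproblem solution. Wei and Ali [3] showed that, under Slater's condition, arbitrary subgradients may be used if the functions are differentiable in the continuous variables. Without this partial differentiability, OA can cycle [4]. It can be repaired by selecting subgradients that satisfy the KKT conditions [5], but a solver need not supply these. See [6,7] for recent work on nonsmooth OA and on cycling.

It is therefore natural to ask how many subproblems are needed with and without partial differentiability. With it, every subproblem yields a separating hyperplane, and the centerpoint method [8,9] needs $O(2^pp\log D)$ subproblems for $p$ integer variables bounded by $D$. Without it, a subproblem may reveal nothing but its optimal value. We then face the minimization of a convex function that can be evaluated only at integer points, a problem treated with secant cuts in [10]. For algorithms that compare values, Chirkov et al. [11] proved a lower bound of order $3^p\log D$, and Veselov et al. [12] gave an algorithm with $2^{O(p^2\log p)}\log D$ comparisons. We know of no better upper bound. The lattice algorithms in [13,14] work with non-integer points as well.

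This paper closes most of that gap. For integer variables ranging over the integer points of a convex subset of $[-D,D]^p$, and exactly solved subproblems, we prove that
$$(\log\log p)^{O(p)}\log^2D$$
subproblems suffice, whatever the numbers of continuous variables and constraints (Theorem 3.3). A simpler variant needs $(\log p)^{O(p)}\log D$ (Theorem 3.4). We also extend the lower bound of [11] to randomized algorithms that see exact values, solutions and arbitrary subgradients (Theorem 3.2). Thus partial differentiability saves an exponential factor, but its loss still leaves a nearly single-exponential bound. We count only subproblems and make no claim about running time.

The main new step is Lemma 3.4. In any finite set of integer points it finds a family of very short tuples whose sums are well spread in an affine subspace, and remain so after many points are deleted. Such a family supplies an integer center at which comparisons produce a cut. This lets us use the subspace flatness theorem, conjectured in [15] and proved in [14], without enumerating subspaces, and only the logarithm of its constant enters the base of the exponential. The maximization in that lemma is modelled on the passage to a spread subfamily in [16]. Residue classes were used for integer programming in [17].

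## 2 Preliminaries

We write $\log$ for the logarithm to base 2, and $c_0,c_1,\ldots$ for absolute constants. The dimension of a set is that of its affine hull, and $\operatorname{vol}_d$ is $d$-dimensional Euclidean volume. For a polytope $Q$ of dimension $d\ge1$ and a point $c\in Q$, put
$$B(Q,c):=(Q-c)\cap(c-Q).$$
This set is convex and symmetric about the origin. By Fubini's theorem, $\int_Q\operatorname{vol}_dB(Q,z)\,dz=2^{-d}(\operatorname{vol}_dQ)^2$. Hence some $z\in Q$ satisfies
$$\operatorname{vol}_dB(Q,z)\ge2^{-d}\operatorname{vol}_dQ.\tag{1}$$

We use two known results.

**Lemma 2.1** (Doignon [18]) *If every subfamily of at most $2^p$ members of a finite family of convex sets in $\mathbb R^p$ has a common integer point, then so does the whole family.*

**Lemma 2.2** (Reis and Rothvoss [14]) *There is $c_0\ge1$ such that the following holds with $\kappa:=c_0\log^3(2p)$. Let $W$ be a Euclidean space with $1\le\dim W\le p$, let $\Lambda\subset W$ be a lattice of full rank, and let $R\subset W$ be a convex body. Put $\mu:=\min\{r\ge0:\Lambda+rR=W\}$. Then there is an orthogonal projection $\pi$ onto a subspace of some dimension $d\ge1$ such that $\pi(\Lambda)$ is a lattice and*
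$$\operatorname{vol}_d\pi(\mu R)\le\kappa^d\det\pi(\Lambda).$$

Let $\Sigma$ be a nonempty finite subset of a residue class $a+N\mathbb Z^p$, and let $W$ be the linear span of $\Sigma-\Sigma$. We call $\Sigma$ *wide modulo $N$* if $\omega+\operatorname{conv}\Sigma$ meets $a+N\mathbb Z^p$ for every $\omega\in W$. A single point is wide. The following consequence of Lemma 2.2 is standard [13,14].

**Lemma 2.3** *If $\Sigma$ is not wide modulo $N$, then for some $d$ with $1\le d\le\dim\Sigma$ it is covered by at most $(2\kappa)^d$ affine subspaces of dimension $\dim\Sigma-d$.*

*Proof* Translate so that $0\in\Sigma$, and apply Lemma 2.2 to $\Lambda:=N\mathbb Z^p\cap W$ and $R:=\operatorname{conv}\Sigma$. Since $\Sigma$ is not wide, $\mu>1$. Hence $G:=\pi(\mu R)$ contains $\pi(\Sigma)$.

The translates of $G$ by $\pi(\Lambda)$ cover $\pi(W)$, so $G$ contains a measurable fundamental domain $\Delta$ of $\pi(\Lambda)$. The sets $u+\Delta$ with $u\in G\cap\pi(\Lambda)$ are disjoint and lie in $2G$. Their number is therefore at most $2^d\operatorname{vol}_dG/\det\pi(\Lambda)\le(2\kappa)^d$. The fibres of $\pi$ over these points cover $\Sigma$. □

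## 3 Main Results

In this section we first determine what partial differentiability provides and what is lost without it. We then construct an algorithm that does not need it. The problem is
$$\min_{x,y}\ f(x,y)\quad\text{s.t.}\quad g(x,y)\le0,\quad x\in X,\quad y\in Y,\tag{2}$$
under the following standing assumption.

(A1) *The set $X\subset\mathbb R^n$ is nonempty, compact and convex. The functions $f,g_1,\ldots,g_m:\mathbb R^n\times\mathbb R^p\to\mathbb R$ are convex. The set $Y$ is nonempty and equals $\mathbb Z^p\cap\Omega$ for a convex set $\Omega\subset[-D,D]^p$, where $D\ge2$.*

For fixed $y$ we have the subproblems
$$P(y):\ \min_{x\in X}\{f(x,y):g(x,y)\le0\},\qquad F(y):\ \min_{x\in X}\sum_{i=1}^m\max\{g_i(x,y),0\}.$$
The further assumptions of [3] are needed only for our first theorem.

(A2) *For each $y\in Y$, the functions $f(\cdot,y)$ and $g_i(\cdot,y)$ are differentiable.*

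(A3) *For each $y\in Y$ such that $P(y)$ is feasible, some $\hat x\in X$ satisfies $g(\hat x,y)<0$.*

A *call* at $y\in Y$ solves $P(y)$ if it is feasible, and $F(y)$ otherwise. It returns an optimal solution $x_y$, together with the value and an arbitrary subgradient of each of $f,g_1,\ldots,g_m$ at $(x_y,y)$. This is the information used in an OA iteration of [3]. An algorithm knows $X$ and $Y$, and learns about $f$ and $g$ only through calls. It *solves* (2) if it returns an optimal solution or correctly reports infeasibility.

**Theorem 3.1** *Under* (A1)–(A3), *problem* (2) *can be solved with at most $2^p\ln|Y|+1$ calls.*

*Proof* We combine [3] with the centerpoint argument of [8]. Start with $S:=Y$. Consider the subsets $S'\subset S$ with $|S'|>(1-2^{-p})|S|$. Any $2^p$ of them share a point. By Lemma 2.1, their convex hulls have a common integer point $\bar y$, which belongs to $Y$.

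Make a call at $\bar y$. Let $E$ be the set of $y\in\mathbb R^p$ for which some $x\in X$ satisfies the linearized constraints and, if $P(\bar y)$ is feasible, makes the linearized objective smaller than $f(x_{\bar y},\bar y)$. The set $E$ is convex. A point outside $E$ is infeasible, or is no better than the feasible assignment $\bar y$.

By [3, Theorems 3.1 and 3.3], $\bar y\notin E$ for every choice of subgradients. Hence $|S\cap E|\le(1-2^{-p})|S|$. Replace $S$ by $S\cap E$ and repeat. After more than $2^p\ln|Y|$ calls, $S$ is empty. □

The next theorem shows that no algorithm achieves this bound when (A2) is removed. The base 3 comes from [11].

**Theorem 3.2** *Let $L\ge1$ be an integer, $D=2^L$ and $Y=\{-1,0,1\}^{p-1}\times\{0,\ldots,D-1\}$. Suppose that a randomized algorithm makes at most $T$ calls and solves every problem on $Y$ satisfying* (A1) *and* (A3) *with probability at least $1/2$. Then*
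$$T\ge\tfrac14\,3^{p-1}L-1.$$
*This holds even if $n=1$ and every subproblem has a unique solution.*

*Proof* For $\tau\in\{0,\ldots,D-1\}$ and $0\le h\le L$, let $J_h(\tau)$ be the interval $[j2^h,(j+1)2^h-1]$, with $j$ an integer, that contains $\tau$. Define the convex function
$$\varphi_\tau(t):=\max_{0\le h<L}D^h\operatorname{dist}(t,J_h(\tau)).$$
Then $\varphi_\tau(\tau)=0$. For $t\in\{0,\ldots,D-1\}\setminus\{\tau\}$, the maximum is attained at the largest $h$ with $t\notin J_h(\tau)$. Thus $1\le\varphi_\tau(t)\le\Phi:=D^L$. Moreover, $\varphi_\tau(t)$ is determined by $t$ and the leading binary digits of $\tau$, up to and including the first that differs from the corresponding digit of $t$.

Put $U:=\{-1,0,1\}^{p-1}$, and let $|u|$ be the number of nonzero entries of $u\in U$. Choose $u^*\in U$ and numbers $\tau_u\in\{0,\ldots,D-1\}$, $u\in U$, independently and uniformly. Set
$$\psi_{u^*}:=\varphi_{\tau_{u^*}},\qquad\psi_u:=\max\{\varphi_{\tau_u},1\}\quad(u\ne u^*).$$
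Define $a_u\in\mathbb R^{p-1}$ by $(a_u)_i:=pu_i$ if $u_i\ne0$, and $(a_u)_i:=-u^*_i$ otherwise. With $M:=p\Phi$, consider the convex function
$$\hat v(s,t):=\max_{u\in U}M^{|u|}\bigl(\psi_u(t)+\Phi\langle a_u,s-u\rangle\bigr).$$
We claim that
$$\hat v(s,t)=M^{|s|}\psi_s(t)\quad\text{for all }(s,t)\in Y.\tag{3}$$
The right side is the term with $u=s$. Let $u\ne s$.

- If $s$ differs from $u$ on the support of $u$, then $\langle a_u,s-u\rangle\le-p+(p-1)=-1$. The term of $u$ is at most zero.
- If $s$ agrees with $u$ on that support, then $|s|>|u|$ and $\langle a_u,s-u\rangle\le p-1$. The term of $u$ is at most $M^{|u|+1}\le M^{|s|}$. If also $s=u^*$, then $\langle a_u,s-u\rangle=|u|-|s|\le-1$, and the term is at most zero.

Since $\psi_s\ge1$ for $s\ne u^*$, and $\psi_{u^*}\ge0$, this proves (3). In particular, $y^*:=(u^*,\tau_{u^*})$ is the unique minimizer of $\hat v$ on $Y$.

Take $X:=[0,M^p]$, the single constraint function $g\equiv-1$, and
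$$f(x,y):=\max\{x,\ 2\hat v(y)-x\}.$$
For $y\in Y$, the unique solution of $P(y)$ is $x_y=\hat v(y)$, and $(1,0)$ is a subgradient of $f$ at $(x_y,y)$. When this subgradient is returned, a call reveals only $\hat v(y)$.

Fix the random choices of the algorithm, and count the integer part of its output as one more call. Run it, for at most $T+1$ calls, on the reference values $M^{|s|}\max\{\varphi_{\tau_s}(t),1\}$. These do not depend on $u^*$, and they agree with (3) except at $y^*$. The true run can therefore succeed only if the reference run calls $y^*$. Let $H$ be the number of $u\in U$ for which the reference run calls $(u,\tau_u)$. The probability of success is at most $\mathbb E[H]/3^{p-1}$.

At a call $(s,t)$, expose the digits of $\tau_s$, starting from the leading one, until one differs from that of $t$ or all are exposed. The exposed digits determine the reference value. Given the past, the unexposed digits are independent fair bits, so a call exposes at most two new digits in expectation. After a call at $(u,\tau_u)$, all $L$ digits of $\tau_u$ are exposed. Hence $L\,\mathbb E[H]\le2(T+1)$.

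Averaging over the random choices of the algorithm gives $1/2\le2(T+1)/(3^{p-1}L)$, as required. □

**Remark 3.1** On the set $Y$ of Theorem 3.2, Theorem 3.1 gives $O(2^p(p+L))$ calls. For $L\ge p$, removing (A2) therefore costs a factor of order at least $(3/2)^p$.

From now on we assume only (A1). Let $\rho(y)$ be the optimal value of $F(y)$. When $\rho(y)=0$, let $v(y)$ be the optimal value of $P(y)$. The function $\rho$ is convex, and $v$ is convex on the convex set $\{\rho=0\}$. Define
$$w(y):=\begin{cases}(0,v(y)),&\rho(y)=0,\\(\rho(y),0),&\rho(y)>0,\end{cases}$$
and order these pairs lexicographically. A call at $y$ reveals $w(y)$, and a call at a minimizer of $w$ over $Y$ solves (2). We say that $y$ is *dominated* if $w(y)\ge w(q)$ for some point $q$ already called.

**Lemma 3.1** *Let $q\in Y$ be a convex combination of $y,u_1,\ldots,u_r\in Y$ with positive weight on $y$. If $w(u_i)\le w(q)$ for all $i$, then $w(y)\ge w(q)$. In particular, $q$ is not in the convex hull of $\{u\in Y:w(u)<w(q)\}$.*

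*Proof* Suppose that $w(y)<w(q)$. If $\rho(q)>0$, then $\rho(y)<\rho(q)$ and $\rho(u_i)\le\rho(q)$ for all $i$, contrary to the convexity of $\rho$. If $\rho(q)=0$, all the points are feasible, and the same contradiction arises for $v$. □

The next lemma replaces the linearizations of OA. It produces a cut from comparisons alone, provided that an integer center is available.

**Lemma 3.2** *Let $Z\subset Y\cap(a+4\mathbb Z^p)$, where $a\in\mathbb Z^p$, and let $Q:=\operatorname{conv}Z$ have dimension $d\ge1$. Suppose that $c\in Q\cap(a+4\mathbb Z^p)$ satisfies $\operatorname{vol}_dB(Q,c)\ge\beta^{-1}\operatorname{vol}_dQ$ for some $\beta\ge1$. With at most $2\cdot11^d\beta$ calls we can find $Z'\subset Z$ such that every point of $Z\setminus Z'$ is dominated and*
$$\operatorname{vol}_d\operatorname{conv}Z'\le\Bigl(1-\frac{(3/10)^d}{2\beta}\Bigr)\operatorname{vol}_dQ.\tag{4}$$

*Proof* Write $B:=B(Q,c)$. Choose a maximal set $E\subset Z$ whose distinct points differ by vectors outside $B/5$. The sets $e+B/10$, $e\in E$, are disjoint and lie in $c+\frac{11}{10}(Q-c)$. Hence $|E|\le11^d\beta$.

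By maximality, $Z\subset E+B/5$, and so $c+B\subset Q\subset\operatorname{conv}E+B/5$. Comparing support functions gives $c+\frac45B\subset\operatorname{conv}E$. For every $e\in E$, make calls at
$$u_e:=c+\tfrac14(e-c),\qquad q_e:=c+\tfrac12(e-c).$$
These are integer points of $Q$, so they belong to $Y$. We have
$$c+B/5\subset\operatorname{conv}\{u_e:e\in E\}.\tag{5}$$
Let $u$ be a point $u_e$ with the largest value of $w$, and put
$$E':=\{e\in E:w(q_e)<w(u)\},\qquad Z':=Z\cap(E'+B/5).$$

Let $y\in Z\setminus Z'$. Then $y\in e+B/5$ for some $e\in E\setminus E'$, and
$$q_e=\tfrac12y+\tfrac12(c+e-y).$$
By (5), the point $c+e-y$ is a convex combination of points at which $w\le w(u)\le w(q_e)$. Lemma 3.1 gives $w(y)\ge w(q_e)$. Thus $y$ is dominated.

It remains to prove (4), which is clear if $E'$ is empty. Otherwise, Lemma 3.1 shows that $u\notin\operatorname{conv}\{q_e:e\in E'\}$. Choose a vector $\xi$ with $\langle\xi,q_e-c\rangle<\langle\xi,u-c\rangle$ for all $e\in E'$. Let $h$ be the maximum of $\langle\xi,\cdot-c\rangle$ on $Q$, attained at $y_0$.

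Since $\langle\xi,u-c\rangle\le h/4$, we have $\langle\xi,e-c\rangle<h/2$ for $e\in E'$. Since $B\subset Q-c$, it follows that $\langle\xi,y-c\rangle<7h/10$ on $\operatorname{conv}Z'$. On the other hand, the set
$$c+\tfrac7{10}(y_0-c)+\tfrac3{10}\{b\in B:\langle\xi,b\rangle\ge0\}$$
lies in $Q$, and $\langle\xi,\cdot-c\rangle\ge7h/10$ on it. By the symmetry of $B$, its volume is at least $\frac12(3/10)^d\operatorname{vol}_dB$. This proves (4). □

An integer polytope need not contain a suitable center. The following lemma constructs one from tuples whose sums form a wide set.

**Lemma 3.3** *Let $1\le k\le K$ be integers, and let $\mathcal T$ be a nonempty finite family of $k$-tuples of points in a residue class $a+8K\mathbb Z^p$. Let $Z$ be the set of their entries and $\Sigma$ the set of their sums. Suppose that $\Sigma$ is wide modulo $8K$ and that $Q:=\operatorname{conv}Z$ has dimension $d\ge1$. Then some $c\in Q\cap(a+4\mathbb Z^p)$ satisfies*
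$$\operatorname{vol}_dB(Q,c)\ge(4K)^{-d}\operatorname{vol}_dQ.$$

*Proof* Take $z$ as in (1), and write it as a convex combination of points of $Z$. Each of these points is an entry of a tuple in $\mathcal T$. The same convex combination of the sums of those tuples has the form
$$\sigma=z+(k-1)z'\in\operatorname{conv}\Sigma,\qquad z'\in Q.$$
Fix $\sigma_0\in\Sigma$. Since $\Sigma$ is wide, $\sigma-\sigma_0+\operatorname{conv}\Sigma$ meets $ka+8K\mathbb Z^p$. Adding $\sigma_0$, we obtain $\sigma'\in\operatorname{conv}\Sigma\subset kQ$ with
$$\sigma+\sigma'\in2ka+8K\mathbb Z^p.$$
Take any $y\in Z$ and put
$$c:=\frac{\sigma+\sigma'+(2K-2k)y}{2K}.$$
The numerator lies in $2Ka+8K\mathbb Z^p$, so $c\in a+4\mathbb Z^p$. Moreover,
$$c\in\frac1{2K}\,z+\Bigl(1-\frac1{2K}\Bigr)Q.$$
Since $z+B(Q,z)\subset Q$, we get $c+B(Q,z)/(2K)\subset Q$. By symmetry, $B(Q,z)/(2K)\subset B(Q,c)$. Now apply (1). □

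We next show that very short tuples always suffice. Put
$$A:=5\kappa,\qquad K:=\lfloor\log A\rfloor+1,\qquad\theta:=\frac1{2^{p+1}K}.\tag{6}$$
Then $2^K>A$ and $K=O(\log\log(4p))$.

Let $S_0$ be a nonempty finite subset of a residue class modulo $8K$. For $0\le k\le K$ and an affine subspace $V\subset\mathbb R^p$, let $N_k(V)$ be the number of ordered $k$-tuples in $S_0^k$ whose sum lies in $V$. Repeated entries are allowed, and the empty tuple has sum zero. Define
$$\Psi(k,V):=\frac{N_k(V)}{|S_0|^k}\cdot\frac{2^{pk}}{A^{\dim V}}.\tag{7}$$
This function takes finitely many values, so it has a maximizer.

**Lemma 3.4** *Let $(k,V)$ maximize $\Psi$. Then $k\ge1$. For every $S\subset S_0$ with $|S|\ge(1-\theta)|S_0|$, the set*
$$\Sigma:=V\cap\{y_1+\cdots+y_k:y_1,\ldots,y_k\in S\}$$
*is nonempty and wide modulo $8K$.*

*Proof* We have $\Psi(K,\mathbb R^p)=(2^K/A)^p>1$, whereas $\Psi(0,\cdot)\le1$. Hence $k\ge1$ and $N_k(V)>0$.

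Let $y\in S_0$. The inequality $\Psi(k-1,V-y)\le\Psi(k,V)$ gives
$$N_{k-1}(V-y)\le\frac{2^p}{|S_0|}N_k(V).$$
The left side counts the tuples with sum in $V$ that have $y$ in a prescribed position. Deleting at most $\theta|S_0|$ points therefore destroys at most $k\theta2^pN_k(V)\le N_k(V)/2$ tuples. Thus at least $N_k(V)/2$ tuples of $S^k$ have their sum in $\Sigma$.

Suppose that $\Sigma$ is not wide. By Lemma 2.3 and the pigeonhole principle, there are $d\ge1$ and an affine subspace $V'$ with $\dim V'\le\dim V-d$ and
$$N_k(V')\ge\frac{N_k(V)}{2(2\kappa)^d}>\frac{N_k(V)}{A^d}.$$
Then $\Psi(k,V')>\Psi(k,V)$, a contradiction. □

We can now state the algorithm, with the parameters (6).

**Algorithm 1** (Comparison algorithm for problem (2))

**Step 1.** Split $Y$ into its residue classes modulo $8K$. For each nonempty class in turn, let $S$ be that class and perform Steps 2–4.

**Step 2.** Set $S_0:=S$ and choose a maximizer $(k,V)$ of (7).

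**Step 3.** Let $Z$ be the set of entries of the tuples in $S^k$ with sum in $V$. If $Z$ is a single point, call it and delete it from $S$. Otherwise, take $c$ from Lemma 3.3, apply Lemma 3.2 with $\beta:=(4K)^p$, and delete $Z\setminus Z'$ from $S$.

**Step 4.** If $|S|\ge(1-\theta)|S_0|$, return to Step 3. Otherwise, return to Step 2 if $S$ is nonempty, and finish this class if $S$ is empty.

**Step 5.** Among all called points, choose $y$ with the smallest $w(y)$. Return $(x_y,y)$ if $P(y)$ is feasible, and report infeasibility otherwise.

**Remark 3.2** All choices can be made by finite search. It suffices to consider subspaces $V$ that are affine hulls of sums, and to choose $c\in Q\cap(a+4\mathbb Z^p)$ maximizing the volume of $B(Q,c)$. These searches need no calls, but we do not claim that they are efficient.

The following theorem is the main result.

**Theorem 3.3** *Under* (A1), *Algorithm 1 solves problem* (2) *with at most*
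$$\bigl(c_2\log\log(4p)\bigr)^{3p}\log^2D$$
*calls. In particular, if $D\le2^{2^p}$, it makes at most $\bigl(2c_2\log\log(4p)\bigr)^{3p}\log D$ calls.*

*Proof* Whenever Step 3 begins, $|S|\ge(1-\theta)|S_0|$. By Lemma 3.4, the set $Z$ is nonempty, and Lemma 3.3 applies unless $Z$ is a single point. Each execution of Step 3 deletes at least one point and deletes only dominated points. Hence the algorithm terminates, and the best called point minimizes $w$ over $Y$.

By a *phase* we mean the executions of Step 3 that follow one execution of Step 2. During a phase, $k$ and $V$ are fixed and $S$ decreases. Each new set $Z$ is therefore contained in the preceding set $Z'$. Put
$$\eta:=\frac{(3/10)^p}{2\beta}.$$
By (4), at each step either the dimension of $\operatorname{conv}Z$ decreases, or its volume is multiplied by at most $1-\eta$.

Suppose that $\operatorname{conv}Z$ has dimension $d\ge1$. Its diameter is at most $2pD$, so its volume is at most $(2pD)^p$. It contains a $d$-dimensional simplex with integer vertices. The Gram determinant of the edges at a vertex of this simplex is a positive integer, so the volume is at least $1/d!\ge p^{-p}$.

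Thus each positive dimension occurs at most $1+\eta^{-1}p\ln(2p^2D)$ times in a phase, and dimension zero occurs at most once. The number of calls in a phase is at most
$$1+2p\,11^p\beta\bigl(1+\eta^{-1}p\ln(2p^2D)\bigr)\le(c_1K)^{2p}\log D.\tag{8}$$

Each phase multiplies $|S|$ by less than $1-\theta$. Since $|Y|\le(2D+1)^p$, a residue class needs at most
$$1+2^{p+1}Kp\ln(2D+1)$$
phases. There are at most $(8K)^p$ classes. Multiplying these three bounds and using $K=O(\log\log(4p))$ proves the first assertion. The second follows from $\log D\le2^p$. □

For very large $D$, the second logarithm can be removed at the price of a larger base. Here we combine Lemma 3.2 with the subspace recursion of [13,14].

**Theorem 3.4** *Under* (A1), *problem* (2) *can be solved with at most $\bigl(c_3\log(2p)\bigr)^{3p}\log D$ calls.*

*Proof* Split $Y$ into residue classes modulo 8, and process each class $S$ as follows.

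While $S$ has more than one point and is wide modulo 8, apply Lemma 3.3 with $k=K=1$. Then apply Lemma 3.2 with $Z=S$ and $\beta=4^p$, and replace $S$ by $Z'$. If a single point remains, call it and delete it. The volume argument for (8), with $K=1$, bounds the cost of this loop by $c_1^{2p}\log D$ calls.

If $S$ is still nonempty, it is not wide. By Lemma 2.3, it splits into at most $(2\kappa)^d$ sets of dimension at most $\dim S-d$, for some $d\ge1$. Process these sets in the same way. Every point is eventually dominated.

A set of dimension at most $j$ gives rise to at most $(j+1)(2\kappa)^j$ processed sets. This follows by induction from
$$1+(2\kappa)^d(j-d+1)(2\kappa)^{j-d}\le(j+1)(2\kappa)^j.$$
The total number of calls is at most $8^p(p+1)(2\kappa)^pc_1^{2p}\log D$, which has the stated form. □

**Remark 3.3** Theorems 3.3 and 3.4 use only comparisons of $w$ and the property in Lemma 3.1. They therefore hold for every map from $Y$ to a totally ordered set with that property. This includes convex functions that can be evaluated only at integer points [10], and the discrete convic functions of [12].

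## 4 Conclusions

We have studied the number of exactly solved subproblems needed for a convex MINLP whose assignments are the integer points of a bounded convex set. With partial differentiability and Slater's condition, $O(2^pp\log D)$ subproblems suffice for arbitrary subgradients. Without differentiability, $\Omega(3^p\log D)$ can be necessary. Convexity alone permits an exact solution with $(\log\log p)^{O(p)}\log^2D$ subproblems, or with $(\log p)^{O(p)}\log D$. The lower and upper bounds do not yet match, and whether $2^{O(p)}\log D$ subproblems always suffice remains open.
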